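# A Short Proof of Consensus with Randomized Transmissions under Duration-Constrained Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the randomized transmission protocol of Cetinkaya, Kikuchi, Hayakawa and Ishii for single-integrator agents on a connected undirected graph. Each agent polls its neighbors once per time slot, at a uniformly random instant, and holds a ternary input for a sufficiently short time. The attacker may jam at most a fixed fraction, less than one, of every time window, up to an additive constant. Those authors showed that practical consensus is reached in finite time, almost surely, under deterministic attacks and, when the slots have a common length, under a communication-aware attack. We give a short, self-contained proof of this result under the same hypotheses. One elementary argument covers both attacks and uses no conditional probabilities. With conditioning added, it extends to all attacks that obey the duration constraint and do not anticipate the transmissions.

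*Key words:* jamming attacks, multi-agent consensus, randomized communication, ternary control

## 1 Introduction

Agents that coordinate over a wireless channel are exposed to jamming. Since jamming consumes energy, a common model limits the total time for which the attacker can be active in each time window. Senejohnny et al. (2015) studied consensus under this model with the self-triggered ternary controllers of De Persis and Frasca (2013). Their transmission times are predictable, so they also had to limit the frequency of the attacks. Further work on denial-of-service in control is surveyed in Cetinkaya et al. (2019).

Cetinkaya et al. (2020) removed the frequency restriction by randomizing the transmission times. They first showed that, for sufficiently short hold times, consensus follows if every agent communicates successfully infinitely often (their Theorem 3.3). They then obtained consensus under deterministic attacks and under a communication-aware attack (their Theorems 4.3 and 4.8).

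Their analysis has three parts. The consensus argument follows the disagreement along a sequence of auxiliary times through several cases. Deterministic attacks are treated with auxiliary random indices and the Borel–Cantelli lemma. The communication-aware attack requires a filtration, a bound on the conditional probability that a particular attempt succeeds, an induction over patterns of successes and failures, and a binomial estimate. We are not aware of another proof.

In this paper we prove the same three theorems by a shorter route. The main observation is that, under either attack, each slot contains a *nonrandom* set of instants, of measure at least a fraction $1-r$ of the slot, with the following property. If the agent's attempt falls in this set and is blocked, then more than a fraction $r$ of the slot is jammed. When $r$ exceeds the fraction allowed to the attacker, a long run of attempts in these sets cannot all be blocked. Such runs depend only on the agent's own independent draws, so they occur infinitely often. The dependence of the attack on the past never has to be analyzed.

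Several ingredients are not new. The Lyapunov estimate in Section 3 is that of De Persis and Frasca (2013). Proving first that the agents stop, and only then locating the limit, is the approach of that paper and of Senejohnny et al. (2015, Proposition 1 and Theorem 2). We adapt it to the present control law. Grouping the slots, and using late attempts to drain a communication-aware attacker, come from Cetinkaya et al. (2020, Section 4 and Appendix A). Making a jammer pay for each blocked transmission is also a theme of resource-competitive protocols (King et al., 2018). Our contribution is the single property stated above, which replaces both probabilistic analyses, and its extension to nonanticipating attackers.

Section 2 describes the system. Section 3 reduces consensus to the existence of infinitely many successful attempts, and Section 4 completes the proof of the main result, Theorem 4.3. Section 5 contains the extension, which the main result does not use. Section 6 concludes.

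We write $\mathbb N$ and $\mathbb N_0$ for the positive and the nonnegative integers, $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $\mathbb P$ for probability.

## 2 The Consensus Problem Under Jamming

Consider a connected undirected graph with node set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and Laplacian $L$. Agent $i$ has neighbor set $\mathcal N_i$, degree $d^i$, and scalar dynamics

$$\dot x^i(t)=u^i(t),\qquad t\ge0. \tag{1}$$

Let $x\triangleq[x^1\ \cdots\ x^n]^{\mathrm T}$ and

$$\mathrm{ave}^i(t)\triangleq\sum_{j\in\mathcal N_i}\big(x^j(t)-x^i(t)\big)=-(Lx(t))^i .$$

Fix $\varepsilon>0$ and let

$$\mathcal D_\varepsilon\triangleq\{x\in\mathbb R^n:\ |(Lx)^i|<\varepsilon,\ i\in\mathcal V\}.$$

We say that *finite-time practical consensus* is reached if there are $t^*<\infty$ and $x^*\in\mathcal D_\varepsilon$ such that $x(t)=x^*$ for all $t\ge t^*$.

### 2.1 Attack Model

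The attacker jams all links during the possibly random set

$$\mathcal A\triangleq\bigcup_{k\in\mathbb N_0}[a_k,a_k+\tau_k],$$

where $a_k,\tau_k\ge0$ and $a_{k+1}>a_k+\tau_k$. The duration of the attacks is restricted as follows. Their frequency is not restricted.

**Assumption 2.1.** There are constants $\kappa\ge0$ and $\rho\in(0,1)$ such that

$$|\mathcal A\cap[\tau,t]|\le\kappa+\rho(t-\tau),\qquad 0\le\tau\le t. \tag{2}$$

### 2.2 Ternary Control with Limited Hold Time

Agent $i$ tries to poll its neighbors at times $t_0^i<t_1^i<\cdots$, which are specified in Section 3.1. The attempt at $t_k^i$ is *blocked* if $t_k^i\in\mathcal A$ and *successful* otherwise. It produces the value

$$\tilde u_k^i\triangleq\begin{cases}\operatorname{sign}(\mathrm{ave}^i(t_k^i)),&\text{if } t_k^i\notin\mathcal A\text{ and }|\mathrm{ave}^i(t_k^i)|\ge\varepsilon,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

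Given a hold time $T^i>0$, the input is $u^i(t)=0$ for $t<t_0^i$ and, for $t\in[t_k^i,t_{k+1}^i)$,

$$u^i(t)\triangleq\begin{cases}\tilde u_k^i,&\text{if }\tilde u_k^i\ne0\text{ and }t<t_k^i+T^i,\\ \tilde u_{k-1}^i,&\text{if }\tilde u_k^i=0,\ k\ge1,\text{ and }t<t_{k-1}^i+T^i,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

This is the control law (7)–(10) of Cetinkaya et al. (2020), with its intermediate variables substituted out.

## 3 Randomized Communication and Consensus

### 3.1 Communication Protocol

**Definition 3.1** (Randomized protocol). Each agent $i$ has a slot length $\Delta^i>0$ and slots $I_k^i\triangleq[k\Delta^i,(k+1)\Delta^i)$, $k\in\mathbb N_0$. Its attempt times $t_0^i,t_1^i,\dots$ are independent, and $t_k^i$ is uniformly distributed on $I_k^i$.

The inputs switch finitely often in bounded time, so $x$ is well defined, continuous and piecewise linear. As in Cetinkaya et al. (2020), the hold times are chosen so that

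$$0<T^i<\min\Big\{\frac{\varepsilon}{2d^i},\,\Delta^i\Big\},\qquad i\in\mathcal V. \tag{5}$$

### 3.2 Consensus from Infinitely Many Successful Attempts

The arguments of this subsection hold for each outcome separately. We need two properties of the control law. The second is Lemma 3.2 of Cetinkaya et al. (2020), which we reprove.

**Lemma 3.2.** *Suppose that (5) holds.*

*(a) If $u^i(t)\neq0$, then $u^i(t)=\tilde u_k^i$ for some $k$ with $t\in[t_k^i,t_k^i+T^i)$.*

*(b) If $\tilde u_k^i\ne0$, then $|u^i(t)|=1$ for all $t\in[t_k^i,t_k^i+T^i)$.*

*Proof.* Part (a) is read off from (4). For (b), let $t\in[t_k^i,t_k^i+T^i)$, and note that $t<t_k^i+\Delta^i<t_{k+2}^i$. If $t<t_{k+1}^i$, then $u^i(t)=\tilde u_k^i$. Otherwise $t\in[t_{k+1}^i,t_{k+2}^i)$, and (4) gives $u^i(t)=\tilde u_{k+1}^i$ when this value is nonzero and $u^i(t)=\tilde u_k^i$ when it is zero. ∎

**Theorem 3.3.** *Consider the system (1), (3), (4) under the protocol of Definition 3.1, and suppose that (5) holds. Finite-time practical consensus is reached for every outcome in which each agent has infinitely many successful attempts.*

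*Proof.* All agents move at speed at most one, so $\mathrm{ave}^i$ is Lipschitz with constant $2d^i$. If $u^i(t)\ne0$, take $k$ as in Lemma 3.2(a). Then $u^i(t)\,\mathrm{ave}^i(t_k^i)\ge\varepsilon$ by (3), and $0\le t-t_k^i<T^i$. Hence

$$u^i(t)\,\mathrm{ave}^i(t)\ge\alpha^i|u^i(t)|,\qquad \alpha^i\triangleq\varepsilon-2d^iT^i>0,$$

and this also holds when $u^i(t)=0$. The function $V(t)\triangleq\frac12x^{\mathrm T}(t)Lx(t)$ is nonnegative, and $\dot V=-\sum_iu^i\,\mathrm{ave}^i$ between switching instants. Integration gives

$$\sum_{i\in\mathcal V}\alpha^i\int_0^\infty|u^i(t)|\,\mathrm dt\le V(0).$$

We can therefore choose $t'$ such that $\int_{t'}^\infty|u^i(t)|\,\mathrm dt<T^i$ for all $i$. By Lemma 3.2(b),

$$\tilde u_k^i=0\quad\text{whenever } t_k^i\ge t'. \tag{6}$$

By Lemma 3.2(a), all inputs then vanish for $t\ge t^*\triangleq t'+\max_iT^i$. Thus $x(t)=x^*\triangleq x(t^*)$ for $t\ge t^*$.

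Each agent $i$ has a successful attempt at some time $t_k^i\ge t^*$. For this attempt, (3) and (6) give $|(Lx^*)^i|=|\mathrm{ave}^i(t_k^i)|<\varepsilon$. Hence $x^*\in\mathcal D_\varepsilon$. ∎

Theorem 3.3 of Cetinkaya et al. (2020) assumes that, for every $M\in\mathbb N_0$, each agent has at least $M$ successful attempts with probability one. Intersecting these countably many events shows that their theorem follows from the one above.

## 4 Deterministic and Communication-Aware Attacks

### 4.1 The Two Attack Strategies

A *deterministic attack* is one in which all $a_k$ and $\tau_k$ are nonrandom and Assumption 2.1 holds. The slot lengths $\Delta^i$ may differ between agents.

The *communication-aware attack* is defined when $\Delta^i=\Delta$ for all $i$. The attacker starts jamming at the beginning of each slot. It stops once every agent has made its attempt, or earlier if (2) requires it. Precisely, for given $\kappa\ge0$ and $\rho\in(0,1)$,

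$$a_k=k\Delta,\qquad \tau_k=\min\Big\{\max_{i\in\mathcal V}t_k^i-k\Delta,\ s_k\Big\}, \tag{7}$$

where $s_k$ is the largest $s\in[0,\Delta]$ such that

$$|\mathcal A\cap[\tau,k\Delta]|+s\le\kappa+\rho(k\Delta+s-\tau)\quad\text{for all }\tau\in[0,k\Delta].$$

This attack satisfies Assumption 2.1 by construction. Indeed, the cap $s_k$ enforces (2) for windows that end during the $k$th attack and start no later than $k\Delta$. The excess $|\mathcal A\cap[\tau,t]|-\rho(t-\tau)$ is largest on windows of this kind.

### 4.2 Consensus Under Both Strategies

We fix an agent $i$ and drop the superscript from $t_k^i$, $I_k^i$ and $\Delta^i$. We also fix a number $r\in(\rho,1)$.

**Lemma 4.1.** *Under a deterministic attack or the attack (7), for each $k\in\mathbb N_0$ there is a nonrandom Borel set $S_k\subset I_k$ with $|S_k|\ge(1-r)\Delta$ such that*

$$t_k\in S_k\cap\mathcal A\quad\Longrightarrow\quad|\mathcal A\cap I_k|>r\Delta. \tag{8}$$

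*Proof.* For a deterministic attack, take $S_k=I_k$ if $|\mathcal A\cap I_k|>r\Delta$, and $S_k=I_k\setminus\mathcal A$ otherwise. In the first case the conclusion of (8) always holds. In the second case its premise never does.

For the attack (7), take $S_k=(k\Delta+r\Delta,(k+1)\Delta)$. The set $\mathcal A\cap I_k$ is an interval starting at $k\Delta$. If it contains a point of $S_k$, then its length exceeds $r\Delta$. ∎

**Proposition 4.2.** *Under the protocol of Definition 3.1 and either attack strategy, each agent has infinitely many successful attempts, almost surely.*

*Proof.* Choose $m\in\mathbb N$ with $m(r-\rho)\Delta\ge\kappa$, and define the events

$$E_l\triangleq\{t_k\in S_k\text{ for all }k\text{ with }lm\le k<(l+1)m\},\qquad l\in\mathbb N_0.$$

If $E_l$ occurs, then one of these $m$ attempts is successful. Otherwise, summing (8) over the $m$ slots would give

$$|\mathcal A\cap[lm\Delta,(l+1)m\Delta]|>mr\Delta\ge\kappa+\rho m\Delta,$$

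which contradicts (2).

Since the sets $S_k$ are nonrandom, the events $E_l$ are independent, and each has probability at least $p\triangleq(1-r)^m>0$. Thus, for all $N\in\mathbb N_0$ and $M\in\mathbb N$,

$$\mathbb P[\text{none of }E_N,\dots,E_{N+M-1}\text{ occurs}]\le(1-p)^M. \tag{9}$$

Letting $M\to\infty$ shows that, almost surely, for every $N$ some $E_l$ with $l\ge N$ occurs. ∎

We can now state the main result, which consists of Theorems 4.3 and 4.8 of Cetinkaya et al. (2020).

**Theorem 4.3.** *Consider the system (1), (3), (4) under the protocol of Definition 3.1, with hold times satisfying (5). Suppose that either*

*(i) the attack is deterministic and satisfies Assumption 2.1, or*

*(ii) $\Delta^i=\Delta$ for all $i$, and the attack is given by (7) with some $\kappa\ge0$ and $\rho\in(0,1)$.*

*Then, from every initial state, finite-time practical consensus is reached almost surely.*

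*Proof.* There are finitely many agents, so by Proposition 4.2 almost every outcome satisfies the hypothesis of Theorem 3.3. ∎

The proof of Proposition 4.2 does not identify the attempt that succeeds. The successes themselves are dependent under (7), and estimating their probabilities is what calls for the filtration and the induction in the original analysis. Here probability enters only through the events $E_l$, which involve no random feature of the attack.

## 5 Extension to Nonanticipating Attacks

The two choices in Lemma 4.1 have a common source: from each slot, remove the instants at which the attacker could block an attempt cheaply. The same choice works for any attacker who cannot foresee the attempts. We again fix an agent and drop its superscript.

**Definition 5.1.** An attack is *nonanticipating* for the agent if there are a filtration $\{\mathcal F_k\}_{k\in\mathbb N_0}$ and random sets $B_k\subset I_k$ such that, for each $k$,

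1. $t_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$;
2. the set $\{(\omega,s):s\in B_k(\omega)\}$ belongs to the product of $\mathcal F_k$ and the Borel $\sigma$-algebra;
3. $\mathcal A\cap[k\Delta,t_k]=B_k\cap[k\Delta,t_k]$.

Here $B_k$ is the set that the attacker would jam in slot $k$ as long as the agent stays silent. After $t_k$, the attacker may change its plan arbitrarily. The $\sigma$-algebra $\mathcal F_k$ may include the attacker's own randomness and the attempt times of the other agents, provided that condition 1 holds. The definition excludes a jammer that can detect an attempt and block that same attempt. Such a jammer could block everything with attacks of zero duration.

**Theorem 5.2.** *Consider the system (1), (3), (4) under the protocol of Definition 3.1, with arbitrary slot lengths and with hold times satisfying (5). If the attack satisfies Assumption 2.1 and is nonanticipating for every agent, then finite-time practical consensus is reached almost surely.*

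*Proof.* Fix an agent and $r\in(\rho,1)$. Let $f_k(s)\triangleq|B_k\cap[k\Delta,s]|$ and

$$C_k\triangleq\{s\in B_k:\ f_k(s)\le r\Delta\},\qquad S_k\triangleq I_k\setminus C_k .$$

If $C_k$ is nonempty, then it is contained in $B_k\cap[k\Delta,\sup C_k]$. This set has measure $f_k(\sup C_k)\le r\Delta$, because $f_k$ is continuous. Hence $|S_k|\ge(1-r)\Delta$.

If $t_k\in S_k\cap\mathcal A$, then condition 3 gives $t_k\in B_k\setminus C_k$ and $|\mathcal A\cap I_k|\ge f_k(t_k)>r\Delta$. Thus (8) holds. Define $m$, $p$ and $E_l$ as in the proof of Proposition 4.2. As before, $E_l$ implies a successful attempt in its group of slots.

By Fubini's theorem, $S_k$ has the measurability property in condition 2. Condition 1 then gives $\{t_k\in S_k\}\in\mathcal F_{k+1}$ and

$$\mathbb P[t_k\in S_k\mid\mathcal F_k]=|S_k|/\Delta\ge1-r .$$

Conditioning slot by slot yields $\mathbb P[E_l\mid\mathcal F_{lm}]\ge p$. Since $E_l\in\mathcal F_{(l+1)m}$, conditioning group by group yields (9). Each agent therefore has infinitely many successful attempts almost surely, and Theorem 3.3 applies. ∎

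## 6 Conclusion

We gave a short proof of the consensus theorems of Cetinkaya et al. (2020) under their original hypotheses. A Lyapunov estimate shows that the agents stop in finite time, and one further successful attempt by each agent certifies that they stopped in $\mathcal D_\varepsilon$. Successful attempts recur almost surely because the agents repeatedly draw runs of transmission times that the attacker cannot afford to block. The same reasoning applies to every nonanticipating attack that satisfies the duration constraint.
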